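\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Additive Dimension Dependence for Zeroth-Order Projection-Free Methods under Interpolation-like Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing stochastic gradients by function values usually multiplies the cost of optimization by the dimension $d$. We show that interpolation turns this factor into an additive term. For smooth convex losses satisfying the variance-based weak growth condition, a projection-free method finds an $\epsilon$-optimal point with $\cO(\epsilon^{-1}+d^2\log\epsilon^{-1})$ function evaluations and $\cO(\epsilon^{-1})$ linear minimizations. This improves on the $\cO(d\epsilon^{-1.5})$ evaluations of zeroth-order conditional gradient sliding and the $\cO(d\epsilon^{-1})$ of zeroth-order stochastic gradient descent. More generally, we determine the minimax number of evaluations, up to logarithmic factors, in terms of the dimension, the accuracy and the amount by which interpolation fails. The improvement uses convexity of the individual losses and repeated evaluation of selected samples, and we prove that neither can be dropped.
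\end{abstract}

\section{Introduction}
We study the constrained stochastic problem
\begin{equation}\label{eq:sopt}
\min_{x\in\Omega}\ \big\{f(x):=\E_\xi[F(x,\xi)]\big\},
\end{equation}
where the compact convex set $\Omega\subset\R^d$ is accessed through a linear minimization oracle (LMO) and the loss $F$ is accessed through its values. Conditional gradient methods~\cite{jaggi,lanzhou} were brought to this zeroth-order setting in~\cite{bg}. Like other methods that estimate gradients by finite differences~\cite{ns}, they use about $d$ times as many oracle calls as their first-order counterparts. For general stochastic convex problems this factor is unavoidable~\cite{duchi}.

Better rates are possible when one predictor fits all samples at once. With smooth convex losses, $\Theta(\epsilon^{-1})$ stochastic gradients are then necessary and sufficient~\cite{sst,vaswani,ws}; see~\cite{ijll} for more general state-dependent noise. Xiao, Balasubramanian and Ghadimi~\cite{xbg} studied this regime for projection-free methods. They introduced a variance-based growth condition, which allows the gradient at the constrained optimum to be nonzero. Under the stronger moment-based condition, they showed that $\cO(d\epsilon^{-1.5})$ function values and $\cO(\epsilon^{-1})$ LMO calls suffice. Outside the projection-free setting, zeroth-order stochastic gradient descent needs $\cO(d\epsilon^{-1})$ values under interpolation~\cite{critical}. In these bounds interpolation improves the exponent of $\epsilon$, and the factor $d$ remains. (A bound without this factor is stated in~\cite{lg}. It conflicts with our lower bounds, as explained in Section~\ref{sec:lower}.)

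An interpolating problem has another feature: near the solution, most samples carry little information that earlier samples have not supplied. It seems wasteful to spend $d$ evaluations on each of them. This leads to the following question: \emph{Under interpolation-like conditions, must the dimension multiply the zeroth-order complexity at all?} We show that it need not. Let $L$ be the smoothness constant of the losses, $D$ the diameter of $\Omega$, and $\Delta$ the interpolation defect of Section~\ref{sec:assumptions}. The defect is zero under the variance-based condition, and it is at most the optimal risk when the losses are nonnegative. Write
\[
N=\frac{LD^2}{\epsilon},\qquad m=1+\frac{\Delta}{\epsilon}.
\]
Our contributions, for convex smooth losses, are as follows.
\begin{enumerate}[leftmargin=20pt,itemsep=2pt]
\item Under the variance-based condition, we give a method that uses $\cO(N)$ LMO calls and
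\[
\cO\big(N+d\min\{N,\ d\log(e+N/d)\}\big)
\]
function evaluations. Once $N\ge d^2\log(ed)$, this is $\cO(N)$, the optimal order for the number of \emph{gradients} in the first-order setting.
\item For $0\le\Delta\le LD^2$, we show that the minimax number of evaluations is, up to logarithmic factors,
\[
mN+d\min\{mN,\ dm^2\}.
\]
The first-order complexity is of order $mN$. Thus the price of seeing only function values is a factor $1+\min\{d,\ d^2(\epsilon+\Delta)/(LD^2)\}$.
\item We show that the factor $d$ returns if each sample may be evaluated only twice. It also returns, unless $\epsilon$ is exponentially small in $d$, if $f$ is convex but the individual losses are not.
\end{enumerate}

The method combines several known ideas. It queries the mean of a log-concave density, as in the center-of-gravity method~\cite{bv} and the soft density updates of Paes Leme, Podimata and Schneider~\cite{pps}; see~\cite{sakaue} for related small-loss regret bounds. It uses the fact that exponential weights with a Gaussian prior reproduces gradient descent~\cite{hek}. It selects samples by a leverage-type score, as in selective sampling~\cite{cgo} and online row sampling~\cite{cmp}, and it forms its output from an accuracy certificate~\cite{nor}. What we add is a primal-dual update that keeps the dimension-free sample complexity of stochastic gradient descent while computing only as many gradients as a cutting-plane method, together with a selection test that costs two function values.

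\section{Preliminaries and Assumptions}\label{sec:assumptions}
Throughout, $\norm{\cdot}$ is the Euclidean norm, $x^*$ is a minimizer of~\eqref{eq:sopt}, and $\cO(\cdot)$ hides only universal constants. A random point $\hat x\in\Omega$ is $\epsilon$-optimal if $\E f(\hat x)-f(x^*)\le\epsilon$.

\begin{assumption}\label{ass:smooth}
The set $\Omega$ is compact and convex with diameter at most $D$, and $f$ is finite and convex. Almost surely, $\nabla F(\cdot,\xi)$ is $L$-Lipschitz on $\R^d$.
\end{assumption}

\begin{assumption}\label{ass:convex}
Almost surely, $F(\cdot,\xi)$ is convex on $\R^d$.
\end{assumption}

\subsection{Growth Conditions and the Interpolation Defect}
The moment-based and variance-based weak growth conditions (WGC) of~\cite{vaswani,xbg} require, respectively, that for all $x\in\Omega$,
\begin{align}
\E\norm{\nabla F(x,\xi)}^2&\le 2\rho L\,[f(x)-f(x^*)],\label{eq:mwgc}\\
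\E\norm{\nabla F(x,\xi)-\nabla f(x)}^2&\le 2\rho L\,[f(x)-f(x^*)].\label{eq:vwgc}
\end{align}
The first implies the second and forces $\nabla f(x^*)=0$. We work with a relaxation of both.

\begin{assumption}[Interpolation with defect $\Delta$]\label{ass:defect}
There is a vector $g\in\R^d$ such that the functions
\[
H(x,\xi)=F(x,\xi)-\inner{g,x}-\inf_{y\in\R^d}\{F(y,\xi)-\inner{g,y}\},\qquad
\ell(x)=\inner{g,x}-\min_{v\in\Omega}\inner{g,v}
\]
satisfy $\E H(x^*,\xi)+\ell(x^*)\le\Delta$.
\end{assumption}

In words, after a common linear term is moved from the losses to the constraint, $x^*$ nearly minimizes each part separately. The algorithm is given $\Delta$, but not $g$.

\begin{proposition}\label{prop:wgc}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:convex} hold.
\begin{itemize}[itemsep=1pt]
\item[(a)] The variance-based WGC holds for some $\rho$ if and only if Assumption~\ref{ass:defect} holds with $\Delta=0$.
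\item[(b)] If $F\ge0$, then Assumption~\ref{ass:defect} holds with $g=0$ and $\Delta=f(x^*)$.
\end{itemize}
\end{proposition}

\subsection{The Zeroth-Order Oracle}
An algorithm may draw independent samples $\xi$, and it learns about them only by evaluating $F(x,\xi)$ at points $x\in\R^d$ of its choice. Each scalar value counts as one call. A sample may be evaluated repeatedly, as is the case when $\xi$ is the index of a data point or the seed of a simulation. The two-point estimator used in~\cite{xbg} evaluates every sample exactly twice. All oracle counts below are in expectation.

\subsection{Motivating Examples}
Least squares, logistic regression and the squared hinge loss with bounded features satisfy Assumptions~\ref{ass:smooth} and~\ref{ass:convex}. For the squared hinge loss, $\Delta=0$ whenever $\Omega$ contains a classifier with unit margin. The motivating problem in~\cite{xbg} adds linear fairness constraints. If these exclude every perfect classifier, the growth conditions may fail, but Assumption~\ref{ass:defect} still holds with $\Delta$ equal to the risk of the best fair classifier.

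For a sense of scale, consider noiseless least squares with features in $[-1,1]^d$ and $D=\cO(1)$, so that $L=\cO(d)$. The bound $\cO(dN)$ is then $\cO(d^2/\epsilon)$, whereas ours is $\cO(d/\epsilon+d^2\log(e/\epsilon))$.

\section{Optimal Complexities for Zeroth-Order Projection-Free Methods}
To describe the method, we rescale the variable and the loss so that $L=D=1$, and hence $\epsilon=1/N$. We use the finite-difference gradient
\[
\hat\nabla F(x,\xi)=\sum_{j=1}^d\frac{F(x+\nu\mathbf e_j,\xi)-F(x,\xi)}{\nu}\,\mathbf e_j .
\]
The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
T=\lceil mN\rceil,\qquad \alpha=\frac1{20m},\qquad \eta=\frac{\alpha}{16},\qquad \nu=\frac{\epsilon}{2100\,d},\\
p_0=\min\Big\{1,\ \frac{12dm}{N}\log\Big(e+\frac N{dm}\Big)\Big\},\qquad
\lambda=\frac{\alpha^2p_0}{\epsilon},\qquad \beta=\frac{700\lambda}{\alpha}.
\end{gathered}
\end{equation}
For $z=(x,w)\in\R^{2d}$ and $r\in\R$, let
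\[
\norm{z}_\circ^2=\frac{\norm{x}^2}{\eta}+\frac{\norm{w}^2}{\epsilon},\qquad
\psi(r)=r-\alpha|r|,\qquad \chi(r)=\min\{1,\ p_0+\beta|r|\}.
\]

\subsection{Selective Conditional Gradient}
Algorithm~\ref{alg} works with the saddle function $f(x)-\inner{w,x}+\min_{v\in\Omega}\inner{w,v}$. Its stochastic gradient field is $(\nabla F(x,\xi)-w,\ x-v)$, where $v$ is the LMO answer at $w$. The variance-based WGC says exactly that this field vanishes for almost every sample at $x=v=x^*$, $w=\nabla f(x^*)$. It is therefore an ordinary interpolation condition for the saddle problem.

\begin{algorithm}[t]
\caption{Selective Conditional Gradient}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in\Omega$ and the parameters~\eqref{eq:par}
\STATE \textbf{Warm start:} Draw $\xi_0$. From $x_0$, run $\lceil\sqrt N\rceil$ iterations of conditional gradient sliding on $F(\cdot,\xi_0)$ with gradients $\hat\nabla F(\cdot,\xi_0)$ (Lemma~\ref{lem:cgs}). Call the result $x_1$, and set $w_1=\hat\nabla F(x_1,\xi_0)$.
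\STATE Set $\pi_1(z)\propto\exp(-\frac\lambda2\norm{z-(x_1,w_1)}_\circ^2)$.
\FOR{$t=1,\dots,T$}
\STATE Let $z_t=(x_t,w_t)$ and $\Sigma_t$ be the mean and covariance of $\pi_t$, and let $v_t\in\argmin_{v\in\Omega}\inner{w_t,v}$. Reuse the previous values if the density has not changed.
\STATE Draw $\xi_t$ and $(\zeta,\zeta')\sim\normal(0,\Sigma_t)$ independently, and compute
\[
\hat s_t=\frac{F(x_t+\nu\zeta,\xi_t)-F(x_t,\xi_t)}{\nu}-\inner{w_t,\zeta}+\inner{x_t-v_t,\zeta'}.
\]
\STATE Draw $I_t\sim\mathrm{Bernoulli}(\chi(\hat s_t))$.
\IF{$I_t=1$}
\STATE Compute $G_t=(\hat\nabla F(x_t,\xi_t)-w_t,\ x_t-v_t)$ and $p_t=\E_{Y\sim\normal(0,\Sigma_t)}\,\chi(\inner{G_t,Y})$.
\STATE Set $W_t=1/p_t$ and $\pi_{t+1}(z)\propto\pi_t(z)\exp\big(\lambda W_t\,\psi(\inner{G_t,z_t-z})\big)$.
\ELSE
\STATE Set $W_t=0$ and $\pi_{t+1}=\pi_t$.
\ENDIF
\ENDFOR
\STATE If $\sum_tW_t<T/2$, discard the run and start again.
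\STATE Choose $\omega\in[1-\alpha,1+\alpha]^T$ minimizing $\norm{\sum_t\omega_tW_t(x_t-v_t)}$.
\STATE \textbf{Output:} $\bar v=\sum_t\omega_tW_tv_t\big/\sum_t\omega_tW_t$
\end{algorithmic}
\end{algorithm}

If $\psi$ were the identity and every sample were selected, the means $z_t$ would follow stochastic gradient descent-ascent. The term $-\alpha|r|$ also squeezes the density towards a hyperplane through its mean. Interpolation keeps the solution on the favored side of this hyperplane, so each squeeze increases the density near the solution, and this can happen only a limited number of times. The probe $\hat s_t$ estimates, from two function values, how much the current sample would squeeze. The other $d$ evaluations are made with a probability roughly proportional to this amount.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:convex} hold, and let $0<\epsilon\le LD^2$. In each of the following cases, the output of Algorithm~\ref{alg} lies in $\Omega$ and satisfies $\E f(\bar v)-f(x^*)\le C\epsilon$ for a universal constant $C$.
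\begin{itemize}[itemsep=2pt]
\item[(a)] Under the variance-based WGC, take $\Delta=0$. The numbers of function evaluations and LMO calls are, respectively,
\[
\cO\big(N+d\min\{N,\ d\log(e+N/d)\}\big),\qquad \cO(N).
\]
\item[(b)] Under Assumption~\ref{ass:defect} with $\Delta\le LD^2$, they are, respectively,
\[
\cO(mN+dJ),\qquad \cO(N+J),\qquad\text{where}\quad J=\min\Big\{mN,\ dm^2\log\Big(e+\frac N{dm}\Big)\Big\}.
\]
\end{itemize}
If $g$ is known, the warm start may be replaced by $(x_1,w_1)=(x_0,g)$. Then no sample is evaluated more than $d+2$ times, and there are $\cO(J)$ LMO calls.
\end{theorem}

Running the method with $\epsilon/C$ gives an $\epsilon$-optimal point at the same order of cost. The bounds involve neither $\rho$ nor $\norm{\nabla f(x^*)}$. In particular, the moment-based condition required by the zeroth-order analysis of~\cite{xbg} is not needed here. Applying finite differences to an optimal first-order method for nonnegative losses~\cite{sst,ws} costs $\cO(dmN)$ evaluations. Our bound is never worse in order, and it is of smaller order when $d$ and $N/(dm)$ are both large.

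\subsection{Lower Bounds}\label{sec:lower}
We say that a randomized algorithm solves a class of problems at cost $Q$ if, on every instance in the class, it returns an $\epsilon$-optimal point after at most $Q$ evaluations in expectation. In this subsection $\Omega$ is a known Euclidean ball of diameter $D$, so projections and LMO calls are free.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following holds for all $d\ge1$, $0<\epsilon\le cLD^2$ and $0\le\Delta\le LD^2$. If an algorithm solves, at cost $Q$, all problems satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:convex} with $F\ge0$ and $f(x^*)\le\Delta$, then
\[
Q\ge c\Big(mN+d\min\Big\{mN,\ \frac{dm^2}{\log(em)}\Big\}\Big).
\]
\end{theorem}

The term $mN$ is the known sample complexity~\cite{sst,ws}. Theorems~\ref{thm:upper} and~\ref{thm:lower} differ only by logarithms on the term $d^2m^2$. For $\Delta=0$ they match up to constants both when $N\le d$, where the complexity is $\Theta(dN)$, and when $N\ge d^2\log(ed)$, where it is $\Theta(N)$.

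Compared with~\cite{xbg}, we have assumed that each loss is convex and have evaluated some samples more than twice. Both changes are necessary.

\begin{theorem}\label{thm:necessary}
There is a universal $c>0$ such that the following holds for $0<\epsilon\le cLD^2$. Consider problems satisfying Assumption~\ref{ass:smooth} and the moment-based WGC with $\rho=1$.
\begin{itemize}[itemsep=1pt]
\item[(a)] An algorithm that solves those with convex losses, and evaluates each sample at most $k$ times, has cost $Q\ge c\,dN/\min\{k,d\}$.
\item[(b)] An algorithm that solves all of them, with no limit on the evaluations per sample, has cost $Q\ge c\min\{dN,\ e^{d/2}\}$.
\end{itemize}
\end{theorem}

Theorem 2 of~\cite{lg} states a two-point bound of order $\max\{LR^2/\epsilon,\ d\sigma_*^2R^2/\epsilon^2\}$, where $R\ge\norm{x^*}$ and $\sigma_*^2$ is the gradient variance at the optimum. The instances that prove part (a) have $\sigma_*=0$ and are equally hard without the constraint. Hence the first term of that bound needs a factor $d$.

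\section{Discussions}
Our results concern oracle complexity. Algorithm~\ref{alg} uses the exact mean and covariance of an explicit log-concave density after each selected sample. Computing them requires no oracle calls, and they can be estimated by random walks~\cite{bv,lv}, but we have not analyzed that approximation or its running time. The constants are not optimized, and the points $x_t$ at which the loss is evaluated may lie outside $\Omega$.

Besides the logarithmic gap, two questions remain. The first is whether the rate $dN/k$ of Theorem~\ref{thm:necessary}(a) can be attained for $2<k\ll d$, up to an additive term polynomial in $d$ and $\log N$. The second is whether $\cO(N)$ LMO calls always suffice in Theorem~\ref{thm:upper}(b) when $\Delta\gg\epsilon$.

\clearpage
\begin{center}\textbf{SUPPLEMENTARY DOCUMENT}\end{center}
\appendix

\section{Proofs of Proposition~\ref{prop:wgc} and Theorem~\ref{thm:upper}}
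Write $h=\E H(\cdot,\xi)$ and $\Delta_*=h(x^*)+\ell(x^*)\le\Delta$. Since $H(\cdot,\xi)$ and $h$ are nonnegative and $L$-smooth on $\R^d$, and $f-h-\ell$ is constant,
\begin{equation}\label{eq:self}
\norm{\nabla H}^2\le2LH,\qquad \norm{\nabla h}^2\le2Lh,\qquad f-f(x^*)=h+\ell-\Delta_* .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:wgc}]
Condition~\eqref{eq:vwgc} at $x^*$ gives $\nabla F(x^*,\xi)=\nabla f(x^*)$ almost surely. Take $g=\nabla f(x^*)$. Then $H(x^*,\xi)=0$ by convexity, and $\ell(x^*)=0$ by optimality. Conversely, if $\Delta=0$, then by~\eqref{eq:self} the variance at $x\in\Omega$ is at most $\E\norm{\nabla H(x,\xi)}^2\le2Lh(x)\le2L[f(x)-f(x^*)]$. For (b), $g=0$ gives $H\le F$ and $\ell=0$.
\end{proof}

From now on $L=D=1$. We will use
\begin{equation}\label{eq:basic}
m\le T\epsilon\le2m,\qquad \Delta\le m\epsilon\le2,\qquad
\norm{\hat\nabla F-\nabla F}\le\nu\sqrt d/2\le\epsilon .
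\end{equation}
The norm dual to $\norm{\cdot}_\circ$ is given by $\norm{(x,w)}_*^2=\eta\norm{x}^2+\epsilon\norm{w}^2$. The function $\psi(r)=\min_{|\omega-1|\le\alpha}\omega r$ is increasing, concave, positively homogeneous and superadditive. We first record the known results that we need.

\begin{lemma}[\cite{lanzhou}; see also {\cite[Appendix B]{xbg}}]\label{lem:cgs}
Let $\varphi$ be convex and $1$-smooth. Run conditional gradient sliding on $\Omega$ with averaging weights $3/(j+2)$, proximal coefficients $4/(j+2)$ and inner tolerances $1/(j(j+1))$, using gradients with errors of norm at most $\tau$. After $k$ gradients and $\cO(k^2)$ LMO calls, it returns a point of $\Omega$ with suboptimality at most $9/k^2+\tau$.
\end{lemma}

The term $\tau$ arises because a gradient error raises the corresponding inner tolerance by at most $\tau D$, and the tolerances enter the bound of~\cite{lanzhou} through a weighted average.

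\begin{lemma}\label{lem:lc}
(a) \emph{\cite[Section 5]{lv}} A real log-concave random variable $X$ with mean $0$ and variance $1$ has density at most $1$, and $\Prob(|X|>u)\le e^{1-u}$ for $u\ge0$.

(b) \emph{\cite{bl}} Suppose that $Z$ has a density $\pi$ for which $\pi(z)\exp(\frac\lambda2\norm{z}_\circ^2)$ is log-concave. Then $\mathrm{Var}\inner{G,Z}\le\norm{G}_*^2/\lambda$ for every $G$.
\end{lemma}

Since $\psi$ is concave, part (b) applies to each $\pi_t$ and to all of its exponential tilts. It therefore bounds the second derivative of the logarithmic moment generating function, which gives the first inequality in
\begin{equation}\label{eq:subg}
\log\E_{Z\sim\pi_t}e^{\inner{G,z_t-Z}}\le\frac{\norm{G}_*^2}{2\lambda},\qquad
\KL(\mu\,\|\,\pi_t)\ge\frac\lambda2\norm{\E_\mu Z-z_t}_\circ^2 .
\end{equation}
The second follows from the first by the Donsker--Varadhan formula, after optimizing over $G$.

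The next lemma quantifies the gain from the absolute value in $\psi$.

\begin{lemma}\label{lem:gain}
If $X$ is a centered log-concave random variable with standard deviation $\sigma\le\alpha/200$, then $\log\E e^{\psi(X)}\le-\alpha\sigma/8$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lc}(a), $\E|X|\ge\sigma\int_0^{1/2}(1-2u)\,du=\sigma/4$. Also, $|X|/\sigma$ is stochastically dominated by one plus a standard exponential variable. As $\sigma\le1/2$,
\[
\E X^2e^{|X|}\le\sigma^2\int_0^\infty(1+u)^2e^{(1+u)/2}e^{-u}\,du=26\sqrt e\,\sigma^2 .
\]
Using $e^y\le1+y+\frac12y^2e^{\max\{y,0\}}$ and $\alpha\le1/20$, we obtain
\[
\E e^{\psi(X)}\le1-\alpha\sigma/4+24\sigma^2\le1-\alpha\sigma/8.\qedhere
\]
\end{proof}

We analyze a single run and deal with restarts at the end. Let $\E_t$ denote expectation given everything before round $t$, and let $\E_t^+$ condition also on $\xi_t$. Define $G_t$ and $p_t$ by the formulas in the algorithm whether or not $I_t=1$, so that $W_t=I_t/p_t$. Put
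\[
s_t^2=G_t^\top\Sigma_tG_t,\qquad u_t=\min\{1,\beta s_t\}.
\]
These quantities are determined by the past and $\xi_t$.

\begin{lemma}\label{lem:probe}
We have $\max\{p_0,\,0.3u_t\}\le p_t\le p_0+u_t$ and $|\E_t^+W_t-1|\le\alpha$.
\end{lemma}
\begin{proof}
We have $p_t=\E\chi(s_tY)$ for a standard normal $Y$. The first claim follows from $\Prob(|Y|\ge1)>0.3$ and $\E|Y|\le1$.

By smoothness, $|\hat s_t-\inner{G_t,(\zeta,\zeta')}|\le\frac\nu2\norm{\zeta}^2+\frac{\nu\sqrt d}2\norm{\zeta}$. Lemma~\ref{lem:lc}(b) gives
\[
\E_t^+\norm{\zeta}^2\le\frac{d\eta}{\lambda}=\frac{5dm\epsilon}{4p_0}\le\frac{5d}2,
\]
because $p_0\ge\min\{1,12m\epsilon\}$ and $m\epsilon\le2$. The mean error of the probe is thus at most $3\nu d$. Since $\chi$ is $\beta$-Lipschitz, $|\E_t^+I_t-p_t|\le3\beta\nu d=\alpha p_0\le\alpha p_t$.
\end{proof}

The following regret inequality resembles the one for gradient descent. Its additional negative term will bound the number of selected samples.

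\begin{lemma}\label{lem:regret}
Let $c_0=1/(3\cdot700^2)$ and $B_t=\frac52\norm{G_t}_*^2+\frac\epsilon2-\frac{c_0\epsilon}{p_0}u_t$. On every sample path, for all $z\in\R^{2d}$ and $0\le k\le T$,
\[
\frac12\norm{z_{k+1}-z}_\circ^2+\sum_{t=1}^kW_t\,\psi(\inner{G_t,z_t-z})\le\frac12\norm{z_1-z}_\circ^2+34m+\sum_{t=1}^kW_tB_t .
\]
\end{lemma}
\begin{proof}
For $Z\sim\pi_t$, let $X=\frac\lambda{p_t}\inner{G_t,z_t-Z}$ and $\Lambda_t=\frac{p_t}\lambda\log\E_Ze^{\psi(X)}$. We claim that
\begin{equation}\label{eq:norm}
\Lambda_t\le2\norm{G_t}_*^2-\frac{\lambda}{3\beta^2}u_t=2\norm{G_t}_*^2-\frac{c_0\epsilon}{p_0}u_t .
\end{equation}
If $\beta s_t\le1$, then $X$ is centered and log-concave with standard deviation $\lambda s_t/p_t\le\lambda/(0.3\beta)=\alpha/210$. Lemma~\ref{lem:gain} gives $\Lambda_t\le-\alpha s_t/8=-700\lambda u_t/(8\beta^2)$. If $\beta s_t>1$, then $p_t\ge0.3$, and $\psi(r)\le r$ together with~\eqref{eq:subg} gives $\Lambda_t\le\norm{G_t}_*^2/(2p_t)\le\frac53\norm{G_t}_*^2$. In this case $\norm{G_t}_*^2\ge\lambda s_t^2>\lambda/\beta^2$. So~\eqref{eq:norm} holds in both cases.

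Let $\mu$ be the Gaussian with density proportional to $\exp(-\frac{\lambda}{2p_0}\norm{\cdot-z}_\circ^2)$, and let $K_t=\KL(\mu\,\|\,\pi_t)/\lambda$. By the update rule,
\[
K_{t+1}=K_t-W_t\,\E_{Z\sim\mu}\psi(\inner{G_t,z_t-Z})+W_t\Lambda_t .
\]
Since $\alpha\sqrt{p_0/\lambda}=\sqrt\epsilon$,
\[
\E_{Z\sim\mu}\psi(\inner{G_t,z_t-Z})\ge\psi(\inner{G_t,z_t-z})-\sqrt\epsilon\,\norm{G_t}_*
\ge\psi(\inner{G_t,z_t-z})-\tfrac12\big(\epsilon+\norm{G_t}_*^2\big).
\]
Hence $K_{t+1}+W_t\psi(\inner{G_t,z_t-z})\le K_t+W_tB_t$. By~\eqref{eq:subg}, $K_{k+1}\ge\frac12\norm{z_{k+1}-z}_\circ^2$. The formula for the divergence between Gaussians gives $K_1\le\frac12\norm{z_1-z}_\circ^2+\frac d\lambda\log\frac1{p_0}$. The last term vanishes if $p_0=1$. Otherwise $1/p_0\le N/(dm)$, and
\[
\frac d\lambda\log\frac1{p_0}=\frac{400\,\epsilon\,dm^2}{p_0}\log\frac1{p_0}\le\frac{400m}{12}\le34m .
\]
Summing over $t$ completes the proof.
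\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Proposition~\ref{prop:wgc}, part (a) is the case $m=1$ of part (b). Let $a=\nabla h(x^*)$, so that $\nabla f(x^*)=g+a$ and $\norm{a}^2\le2\Delta$. On $\R^d\times\Omega$ define
\[
\Phi(x,v)=h(x)+\ell(v),\qquad \Gamma(x,v)=\Phi(x,v)-\Delta_*-\inner{a,x-v}.
\]
Both functions are convex and nonnegative. For $\Gamma$, this follows from
\[
\Gamma(x,v)=\big[h(x)-h(x^*)-\inner{a,x-x^*}\big]+\inner{\nabla f(x^*),v-x^*}.
\]
Write $\Phi_t,\Gamma_t$ for their values at $(x_t,v_t)$. We compare with the point
\[
z^*=(x^*,w^*),\qquad w^*=g+(1-8\alpha)a,
\]
and we set $R_t=\norm{z_t-z^*}_\circ^2$ and $r_t=\inner{G_t,z_t-z^*}$.

\medskip\noindent\emph{Step 1: the warm start.}
The function $F(\cdot,\xi_0)$ differs from $H(\cdot,\xi_0)+\ell$ by a constant. Lemma~\ref{lem:cgs} and $\ell(x_1)\ge0$ therefore give $H(x_1,\xi_0)\le H(x^*,\xi_0)+\ell(x^*)+10\epsilon$. By~\eqref{eq:self} and~\eqref{eq:basic},
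\[
\E\norm{w_1-w^*}^2\le3\big(\epsilon^2+2(\Delta+10\epsilon)+2\Delta\big)=\cO(m\epsilon).
\]
Since $\norm{x_1-x^*}\le1$, we get $\E R_1=\cO(m)$. The same bound holds for $(x_1,w_1)=(x_0,g)$.

\medskip\noindent\emph{Step 2: one round.}
Let $\delta_t=\hat\nabla F(x_t,\xi_t)-\nabla F(x_t,\xi_t)$. Expanding the inner product,
\[
r_t=\inner{\nabla H(x_t,\xi_t)+\delta_t,\,x_t-x^*}+\inner{w_t-g,\,x^*-v_t}-(1-8\alpha)\inner{a,x_t-v_t}.
\]
Use the convexity of $H$, the inequality $\inner{w_t,x^*-v_t}\ge0$, and the identity $-\inner{a,x_t-v_t}=\Gamma_t+\Delta_*-\Phi_t$. This gives $r_t\ge U_t-V_t$, where
\begin{align*}
U_t&=H(x_t,\xi_t)+\ell(v_t)+(1-8\alpha)(\Gamma_t+\Delta_*)\ge0,\\
V_t&=H(x^*,\xi_t)+\ell(x^*)+(1-8\alpha)\Phi_t+\epsilon\norm{x_t-x^*}\ge0.
\end{align*}
Thus $\psi(r_t)\ge(1-\alpha)U_t-(1+\alpha)V_t$. By Lemma~\ref{lem:probe},
\begin{align}
\E_t[W_t\psi(r_t)]&\ge(1-2\alpha)\E_tU_t-(1+3\alpha)\E_tV_t\nonumber\\
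&\ge3\alpha\Phi_t+(1-10\alpha)\Gamma_t-13\alpha\Delta-2\epsilon\norm{x_t-x^*}\nonumber\\
&\ge3\alpha\Phi_t+\tfrac12\Gamma_t-2\epsilon-\eta\epsilon R_t.\label{eq:drift}
\end{align}
The first block of $G_t$ equals $\delta_t+\nabla H(x_t,\xi_t)-(1-8\alpha)a-(w_t-w^*)$. Hence
\begin{align}
\E_t\norm{G_t}_*^2&\le4\eta\big(\epsilon^2+2\Phi_t+2\Delta+\norm{w_t-w^*}^2\big)+2\epsilon\big(1+\norm{x_t-x^*}^2\big)\nonumber\\
&\le\tfrac\alpha2\Phi_t+3\epsilon+4\eta\epsilon R_t.\label{eq:second}
\end{align}
Put $A_t=W_t(B_t-\psi(r_t))$. Combining~\eqref{eq:drift}, \eqref{eq:second} and Lemma~\ref{lem:probe}, and using $\frac52(1+\alpha)\le3$, we obtain
\begin{equation}\label{eq:round}
\E_tA_t\le12\epsilon+13\eta\epsilon R_t-\Big(\alpha\Phi_t+\frac12\Gamma_t+\frac{c_0\epsilon}{2p_0}\E_tu_t\Big).
\end{equation}

\medskip\noindent\emph{Step 3: summation.}
Lemma~\ref{lem:regret} at $z=z^*$ reads
\begin{equation}\label{eq:sum}
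\tfrac12R_{k+1}\le\tfrac12R_1+34m+\sum_{t\le k}A_t .
\end{equation}
Since $W_t\le1/p_0$ and $h$ grows at most quadratically, induction shows that all $R_t$ and $A_t$ are integrable. Let $\bar R=\max_{t\le T+1}\E R_t$. As $13\eta\epsilon T\le1/4$, \eqref{eq:round} and~\eqref{eq:sum} give $\frac12\bar R\le\frac12\E R_1+58m+\frac14\bar R$. So $\bar R=\cO(m)$. Substituting this back, and using $R_{T+1}\ge0$, we find
\begin{equation}\label{eq:totals}
\sum_{t\le T}\E A_t\le\cO(m),\qquad
\sum_{t\le T}\E[\alpha\Phi_t+\Gamma_t]=\cO(m),\qquad
\sum_{t\le T}\E u_t=\cO(p_0T).
\end{equation}
By Lemma~\ref{lem:probe}, the expected number of selected samples is at most $(1+\alpha)\sum_t\E p_t=\cO(p_0T)=\cO(J)$.

\medskip\noindent\emph{Step 4: the certificate.}
Let $y=\sum_t\omega_tW_t(x_t-v_t)$ for the minimizing $\omega$, which we define also on discarded runs. The vector $y$ is the point of least norm in a compact convex set. Its optimality condition gives
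\[
\sum_tW_t\,\psi(\inner{x_t-v_t,y})=\min_{\omega'\in[1-\alpha,1+\alpha]^T}\Big\langle\sum_t\omega'_tW_t(x_t-v_t),\,y\Big\rangle=\norm{y}^2 .
\]
Lemma~\ref{lem:regret} holds for all $z$ at once, so we may take $z=z^*-(0,\frac\epsilon2y)$. For this point, $\inner{G_t,z_t-z}=r_t+\frac\epsilon2\inner{x_t-v_t,y}$ and $\frac12\norm{z_1-z}_\circ^2\le R_1+\frac\epsilon4\norm{y}^2$. Superadditivity of $\psi$ then yields
\[
\tfrac\epsilon4\norm{y}^2\le R_1+34m+\sum_{t\le T}A_t .
\]
Hence $\E\norm{y}^2=\cO(m/\epsilon)=\cO(T)$.

\medskip\noindent\emph{Step 5: the output.}
Let $\mathcal E=\{\sum_tW_t\ge T/2\}$. On $\mathcal E$, the total weight $S=\sum_t\omega_tW_t$ is at least $T/3$. Put $\bar x=\sum_t\omega_tW_tx_t/S$, so that $\bar x-\bar v=y/S$. Jensen's inequality, $\E_tW_t\le1+\alpha$, \eqref{eq:totals} and Step 4 give
\[
\E\big[\mathbf 1_{\mathcal E}\,(\alpha\Phi+\Gamma)(\bar x,\bar v)\big]=\cO(\epsilon),\qquad
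\E\big[\mathbf 1_{\mathcal E}\norm{\bar x-\bar v}^2\big]=\cO(1/T)=\cO(\alpha\epsilon).
\]
By smoothness, \eqref{eq:self} and Young's inequality, $h(\bar v)\le(1+\alpha)h(\bar x)+\norm{\bar x-\bar v}^2/\alpha$ and $\inner{a,\bar x-\bar v}\le\alpha\Delta+\norm{\bar x-\bar v}^2/\alpha$. Therefore
\[
f(\bar v)-f(x^*)=h(\bar v)+\ell(\bar v)-\Delta_*\le(\alpha\Phi+\Gamma)(\bar x,\bar v)+\alpha\Delta+\frac2\alpha\norm{\bar x-\bar v}^2,
\]
and so $\E[\mathbf 1_{\mathcal E}(f(\bar v)-f(x^*))]=\cO(\epsilon)$.

If $p_0=1$, then $W_t=1$ for all $t$ and $\mathcal E$ always occurs. Otherwise $p_0T\ge12$. Since $\E_tW_t\ge0.95$ and $\E_tW_t^2\le1.05/p_0$, Chebyshev's inequality for $\sum_t(W_t-\E_tW_t)$ gives $\Prob(\mathcal E^c)\le1.05/(0.45^2p_0T)<1/2$. Independent restarts thus multiply the bounds on the expected error and the expected cost by at most two.

\medskip\noindent\emph{Step 6: the cost.}
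Each round uses two evaluations. Each selected sample uses $d$ more and triggers one LMO call. The main loop therefore costs $\cO(mN+dJ)$ evaluations and $\cO(J)$ LMO calls. The warm start costs $\cO(N)$ LMO calls and $\cO(d\sqrt N)$ evaluations, and $d\sqrt N\le N+d\min\{N,d\}\le N+dJ$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:necessary}}
We rescale so that $L=1$ and $\Omega$ is the unit ball. Then $N=4/\epsilon$, $\Delta\le4$, and $\epsilon$ is below a small universal constant. The letter $c$ denotes positive universal constants.

A \emph{measurement} of a vector $a_i$ is an observation of $\inner{a_i,x}$ for a chosen $x$. We call it new if $x$ is outside the span of the points at which $a_i$ was measured before.

\begin{lemma}\label{lem:measure}
Let $a_1,\dots,a_n$ be independent and uniform on the unit sphere of $\R^d$, and let $S=\sum_ia_i$. If a randomized adaptive procedure makes at most $Q$ new measurements in expectation and returns $\hat x$ with $\norm{\hat x}\le1$, then $\E\inner{S,\hat x}\le2\sqrt{Q/d}$.
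\end{lemma}
\begin{proof}
Let $P_i$ be the orthogonal projection onto the span of the points at which $a_i$ has been measured. Given the transcript, the vectors $a_i-P_ia_i$ are independent, and each is uniform on a centered sphere in $\ker P_i$ of radius at most one. Thus $M=\sum_iP_ia_i$ is the conditional mean of $S$. It is a martingale with at most $nd$ nontrivial increments. Each has the form $\inner{a_i,u}u$ for a unit vector $u\in\ker P_i$.

An increment made while $\operatorname{rank}P_i<d/2$ has conditional second moment at most $2/d$. For each $i$, the squared norms of the remaining increments sum to at most one, and such increments occur only after $d/2$ new measurements of $a_i$. Orthogonality of martingale increments gives $\E\norm{M}^2\le4Q/d$ at termination. Finally, $\E\inner{S,\hat x}=\E\inner{M,\hat x}\le\E\norm{M}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}(a)]
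Let $a$ be uniform on the sphere, let $\xi\sim\mathrm{Bernoulli}(p)$ with $p=4\epsilon$, and let $F(x,\xi)=\frac\xi2\norm{x-a}^2$. Then $f(x^*)=0$ and $\E\norm{\nabla F}^2=2f$, so~\eqref{eq:mwgc} holds with $\rho=1$.

Reveal each $\xi$ when it is first evaluated. The expected number of evaluated samples with $\xi=1$ is at most $pQ$, and each of them yields at most $k'=\min\{k,d\}$ new measurements of $a$. Since $f(x)\ge p(\frac12-\inner{a,x})$, Lemma~\ref{lem:measure} gives
\[
\epsilon\ge4\epsilon\Big(\frac12-2\sqrt{pk'Q/d}\Big).
\]
Hence $Q\ge d/(256k'\epsilon)$. Projection onto $\Omega$ does not increase $f$, so the bound also holds if the output may be infeasible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $\gamma,b>0$, let $\phi_{\gamma,b}$ be the continuous function that has slope $-\gamma$ on $(-\infty,b]$ and equals $\frac12(b+\gamma-s)_+^2$ for $s\ge b$. It is nonnegative, convex and $1$-smooth, and $\phi_{\gamma,b}(0)=\gamma b+\gamma^2/2$.

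\medskip\noindent\emph{Step 1: $Q\ge c\,mN$.}
The preceding proof with $k=\infty$ gives $Q\ge1/(256\epsilon)$, which suffices if $\Delta<32\epsilon$. Otherwise we use a standard testing argument. Let $p=\Delta/4$, $\delta=4\epsilon/p\le1/2$ and $\sigma\in\{-1,1\}$. Let $\xi=\pm1$ with probabilities $p(1\pm\sigma\delta)/2$, and $\xi=0$ otherwise. Put $F(x,\xi)=|\xi|\,\phi_{1,1}(\xi\inner{\mathbf e_1,x})$.

On $\Omega$ we have $f(x)=\frac32p-4\epsilon\sigma\inner{\mathbf e_1,x}$, so $f(x^*)\le\Delta$. An $\epsilon$-optimal output satisfies $\E[\sigma\inner{\mathbf e_1,\hat x}]\ge3/4$ for both values of $\sigma$. The two laws of the transcript are then at total variation distance at least $3/4$, and by Pinsker's inequality their divergence exceeds one. By the chain rule, the divergence is at most $Qp\delta\log\frac{1+\delta}{1-\delta}\le3Qp\delta^2$. So $Q\ge\Delta/(192\epsilon^2)$.

\medskip
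In the next two steps, $a_1,\dots,a_n$ and $S$ are as in Lemma~\ref{lem:measure}, the sample is a uniform index $i\in\{1,\dots,n\}$, and $F(x,i)$ is a known function of $\inner{a_i,x}$. Each evaluation can thus be simulated by one measurement.

\medskip\noindent\emph{Step 2: $Q\ge c\,d\min\{N,d\}$.}
For $d<240$ this follows from Step 1. For $d\ge240$, take
\[
n=\Big\lfloor\min\Big\{\frac d{16},\frac1{36\epsilon}\Big\}\Big\rfloor,\qquad
b=\frac1{3\sqrt n},\qquad F(x,i)=\tfrac12(b-\inner{a_i,x})_+^2 .
\]
Realize the $a_i$ as the normalized rows of an $n\times d$ standard Gaussian matrix $A$. With probability at least $1-2e^{-u^2/2}$, all $n$ singular values of $A$ are within $\sqrt n+u$ of $\sqrt d$~\cite{ds}. For $u=\sqrt d/4$, they lie in $[\sqrt d/2,3\sqrt d/2]$ except with probability at most $1/800$. In that case the system $Ax=\frac12\sqrt{d/n}\,\mathbf 1$ has a solution in $\Omega$, and this solution satisfies $\inner{a_i,x}\ge b$ for all $i$. The instance then has $f(x^*)=0$ and belongs to the class.

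Stop the algorithm and output $0$ if it attempts more than $800Q$ evaluations. Let $\mathcal G$ be the event that the singular values are as above and the algorithm is not stopped. By Markov's inequality, $\Prob(\mathcal G^c)\le1/400$. Lemma~\ref{lem:measure}, the Cauchy--Schwarz inequality and $\E\norm{S}^2=n$ give
\[
\E[\mathbf 1_{\mathcal G}\inner{S,\hat x}]\le2\sqrt{800Q/d}+\sqrt n/20 .
\]
By convexity, $f(x)\ge b^2/2-b\inner{S,x}/n$. Therefore
\[
\frac1{36n}\ge\epsilon\ge\E[\mathbf 1_{\mathcal G}f(\hat x)]\ge\frac1{18n}\Big(\frac{399}{400}-\frac3{10}-12\sqrt{\frac{800Q}{nd}}\Big),
\]
which forces $Q\ge c\,nd$. Together with Step 1, this proves the theorem when $\Delta<32\epsilon$.

\medskip\noindent\emph{Step 3: the case $\Delta\ge32\epsilon$.}
Let $n=\lfloor10^{-5}\min\{mN,\ dm^2/\log(em)\}\rfloor$. If $n=0$, the bound $Q\ge cd$ from Step 2 suffices. Otherwise set
\[
\gamma=16\epsilon\sqrt n,\qquad \tau=\sqrt{\frac{\log(1+101n/d)}d},\qquad b=\frac1{\sqrt n}+\tau,
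\]
and let $F(x,i)=\phi(\inner{a_i,x})$ with $\phi=\phi_{\gamma,b}$. Since $\log(1+101n/d)\le2\log(em)$ and $m\epsilon\le2\Delta$,
\[
f(x^*)\le\phi(0)=16\epsilon+16\epsilon\sqrt{\tfrac nd\log(1+101\tfrac nd)}+128\epsilon^2n\le\frac\Delta2+\frac{m\epsilon}{10}\le\Delta .
\]
So every such instance belongs to the class.

To bound the optimal value, we test $x^\circ=S/\max\{\norm{S},\sqrt n\}$. The variable $U=\norm{S}^2/n$ satisfies $\E U=1$ and $\E U^2\le1+2/d\le3$. Hence
\[
\E\inner{S,x^\circ}=\sqrt n\,\E\min\{U,\sqrt U\}\ge\sqrt n\,\E[U-U^2/4]\ge\sqrt n/4 .
\]
Fix $i$. Let $u$ be the unit vector along $S-a_i$, or zero if $S=a_i$. It is independent of $a_i$. If $\inner{a_i,u}\ge0$, then $\norm{S}\ge\norm{S-a_i}$. Thus in all cases $\inner{a_i,x^\circ}\le n^{-1/2}+\inner{a_i,u}_+$. The spherical cap bound $\Prob(\inner{a_i,u}>s)\le e^{-ds^2/2}$ gives
\[
\E(\inner{a_i,x^\circ}-b)_+\le\sqrt{\frac{\pi}{2d}}\,e^{-d\tau^2/2}\le\frac1{8\sqrt n}.
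\]
Since $\phi(s)\le\phi(0)-\gamma s+\gamma(s-b)_+$, we conclude that
\[
\E f(x^*)\le\phi(0)-\frac{\gamma}{8\sqrt n}=\phi(0)-2\epsilon .
\]
On the other hand, $\phi(s)\ge\phi(0)-\gamma s$ and Lemma~\ref{lem:measure} give $\E f(\hat x)\ge\phi(0)-32\epsilon\sqrt{Q/(nd)}$. An expected error of at most $\epsilon$ therefore requires $Q\ge nd/1024$. Together with Step 1, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}(b)]
Fix a smooth radial function $\kappa:\R^d\to[0,1]$, with a profile independent of $d$, that equals $0$ for $\norm{x}\le1/16$ and $1$ for $\norm{x}\ge1/8$. There is a universal $K\ge1$ such that, for $\norm\theta\le1$, the gradient and the Hessian of $x\mapsto\kappa(x-\theta)\inner{\xi,x}$ have norm at most $K\norm\xi$ everywhere. Set $\mu=1024\epsilon\le1/2$ and $\sigma^2=\mu/(512K^2)$. Let $\tilde\xi\sim\normal(0,\sigma^2I/d)$, let $\xi=\tilde\xi\,\mathbf 1\{\norm{\tilde\xi}\le2\sigma\}$, and define
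\[
F(x,\xi)=\mu\big(\tfrac12\norm{x}^2-\inner{\theta,x}\big)+\kappa(x-\theta)\inner{\xi,x}.
\]
For $\norm\theta\le1$ the smoothness constant is at most $\mu+2K\sigma\le1$, and $f(x)-f(x^*)=\frac\mu2\norm{x-\theta}^2$. Moreover,
\[
\E\norm{\nabla F(x,\xi)}^2\le\mu^2\norm{x-\theta}^2+K^2\sigma^2\,\mathbf 1\{\norm{x-\theta}\ge\tfrac1{16}\}\le\mu\norm{x-\theta}^2 .
\]
So the instance satisfies~\eqref{eq:mwgc} with $\rho=1$.

Draw $\theta\sim\normal(0,I/(4d))$, and let $q=\lfloor\min\{d/(128K^2\mu),\ e^{d/2}/8\}\rfloor$. If $q=0$, the claim follows from part (a) with $k=\infty$, so assume $q\ge1$. Run the algorithm for at most $q$ evaluations against an idealized oracle that returns $\frac\mu2\norm{x}^2+\inner{\tilde\xi-\mu\theta,x}$. Let $P_i$ project onto the span of the points at which the $i$th sample has been evaluated. At every stage, the posterior of $\theta$ is Gaussian with precision matrix
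\[
4dI+\frac{\mu^2d}{\sigma^2}\sum_iP_i ,
\]
whose trace is at most $4d^2+512K^2\mu dq\le8d^2$. By the arithmetic-geometric mean inequality, the posterior density is at most $(8d/(2\pi))^{d/2}$. A ball of radius $1/8$ has volume at most $(2\pi e/(64d))^{d/2}$. Thus each query point, and also the output, is within distance $1/8$ of $\theta$ with probability at most $(e/8)^{d/2}\le e^{-d/2}$.

By Gaussian concentration, the events $\norm\theta>1$ and $\norm{\tilde\xi}>2\sigma$ also have probability at most $e^{-d/2}$ each. At most $q$ samples are evaluated, so with probability at least $1-(2q+2)e^{-d/2}\ge1/2$ none of these events occurs. In that case the true instance belongs to the class, and the true run agrees with the idealized one for its first $q$ evaluations. The true run then either makes more than $q$ evaluations or has error at least $\mu/128=8\epsilon$. Markov's inequality gives $\frac12\le Q/q+\frac18$, that is, $Q\ge3q/8$.
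\end{proof}

\end{document}
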